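# Welfare in Multi-objective Reinforcement Learning: A Short Proof of Hardness and a Counterexample to Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two theorems of Fan, Peng, Tian and Fain on fair multi-objective reinforcement learning. The first says that maximizing expected Nash Social Welfare is APX-hard, even in a deterministic environment. We give a two-paragraph proof from the NP-completeness of 3-SAT, using no earlier inapproximability result. The proof rules out every approximation factor. The second theorem says that Welfare Q-Learning converges. We show that this statement is false. For every positive discount factor there is a deterministic two-user environment in which the Q values can oscillate forever, under constant as well as Robbins–Monro learning rates. We prove that convergence does hold in acyclic environments without welfare ties.

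## 1 Introduction

Imagine an agent that plans the route of a mobile clinic. Each day it picks one of two stops, and each stop serves several villages. A route is scored by the geometric mean of the care that the villages receive, so a route that misses one village scores zero. To earn any positive fraction of the best score, the agent must reach every village whenever that is possible. This is already the satisfiability problem.

Fan, Peng, Tian and Fain [6] study this objective, the Nash Social Welfare (NSW), in Multi-objective Markov Decision Processes (MOMDPs). They derive its hardness from the inapproximability of allocating indivisible goods, which rests on the PCP theorem. The example suggests that none of this machinery is needed.

They also propose an algorithm, *Welfare Q-Learning*, and state that it converges for any welfare function. Either statement could be regarded as their main theorem, so we treat both.

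### 1.1 Contributions and Outline

Section 2 reviews earlier work, and Sections 3 and 4 fix the model. We then prove the following.

1. Theorem 1 strengthens the hardness theorem [6, Theorem 5.2] from some constant factor to every factor. Its only outside ingredient is the NP-completeness of 3-SAT. It also answers, when the number of users is unbounded, the question in [6] of which approximation factors are achievable.
2. Theorem 3 disproves the convergence theorem [6, Theorem 5.3], so no proof of that statement at full strength is possible. The counterexample works for every symmetric Pigou–Dalton welfare function, including NSW.
3. Proposition 5 recovers convergence under additional assumptions on the environment.

## 2 Related Work

The hardness proof in [6] encodes an allocation problem as a MOMDP and invokes Lee's theorem [10]. Lee in turn reduces from a gap version of vertex cover in cubic graphs [3], analyzes the structure of optimal allocations, and obtains a factor of about 1.00008. Another proof for allocations starts from a gap version of hypergraph matching [1]. No reduction that merely encodes these allocation instances can exclude all factors, because they admit a constant-factor approximation [4].

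The construction we use is classical. It is a chain with one binary choice per variable and one target per clause, as in Sistla and Clarke [15]. The closest version is that of Fijalkow and Horn [7, Theorem 3], who show that finding a path through several target sets is NP-hard. Randour, Raskin and Sankur [13] use a stochastic version in MDPs. What we add is the observation that positive NSW is such a reachability condition. Santos, Sardinha and Melo [14] prove hardness of exact optimization for other nonlinear trajectory objectives. Peng, Tian and Fain [12] give additive approximations for a constant number of users.

The convergence argument in [6] is modeled on one for linear preferences [17]. Vamplew et al. [16] show that vector-valued Q-learning with a nonlinear utility can learn suboptimal policies. Cycling has been proved for a different algorithm, coarse Q-learning [2]. We know of no earlier refutation of the theorem in [6]. Our example borrows the familiar mechanism of oscillation under relay feedback (see [9]), and the idea of tracking sign changes comes from the theory of cyclic feedback systems [11]. The proof uses no result from either area.

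## 3 Preliminaries

**Multi-objective Markov Decision Process.** A MOMDP has finitely many states and actions, a starting state, transition probabilities $\mathcal P(s'\mid s,a)$, and rewards $\mathbf R(s,a)\in\mathbb R^n$ with one coordinate per user. These are given as explicit tables, and $n$ is part of the input. All rewards below are nonnegative. An episode ends at a terminal state, after which no reward is earned. A trajectory $\tau$ with rewards $\mathbf r_1,\mathbf r_2,\dots$ has return
$$\mathbf G(\tau)=\sum_{t\ge1}\gamma^{t-1}\mathbf r_t .$$
Policies may depend on the history. We fix any $\gamma\in(0,1)$. When $\gamma=0$, only the first action matters and optimization is trivial.

**Satisfiability.** We use the Cook–Levin theorem [5]: it is NP-complete to decide whether a conjunction of clauses, each with at most three literals, is satisfiable. In its usual constructive form, it turns an instance of any NP problem into such a formula so that a satisfying assignment yields a witness.

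## 4 Problem Formulation

### 4.1 Welfare Axioms

Call a function $W:\mathbb R^n_{\ge0}\to\mathbb R$ *fair* if it has two properties on positive vectors.

- **Symmetry.** Permuting the coordinates leaves $W$ unchanged.
- **Pigou–Dalton Principle.** If $v_j-v_i>\delta>0$, then moving $\delta$ from user $j$ to user $i$ strictly increases $W$.

For two users, write $\mathbf v(t)=(2+t,\,2-t)$. The two properties give, for every $c>0$,
$$|t|<|t'|<2\quad\Longrightarrow\quad W(c\,\mathbf v(t))>W(c\,\mathbf v(t')). \tag{1}$$

### 4.2 Nash Social Welfare Function

The function $\mathrm{NSW}(\mathbf v)=(\prod_i v_i)^{1/n}$ is fair. It is positive exactly when every coordinate is positive.

### 4.3 Expected Welfare

Let $\mathrm{OPT}=\sup_\pi\mathbb E_{\tau\sim\pi}[\mathrm{NSW}(\mathbf G(\tau))]$. A policy is *$\rho$-approximate* if its expected welfare is at least $\mathrm{OPT}/\rho$. Computing a policy means producing one that can be executed in polynomial time per step.

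In a deterministic environment, randomizing only averages the welfare of trajectories that deterministic policies can follow. We therefore take the output policy to be deterministic, as the reduction in [6] does, and treat randomized outputs after the proof.

## 5 Optimizing Welfare

**Theorem 1.** *It is NP-hard to decide whether $\mathrm{OPT}>0$, and NP-hard to compute a $\rho$-approximate policy for any finite $\rho\geq1$, even one depending on the instance. This holds in deterministic environments with two actions and rewards in $\{0,1\}^n$.*

*Proof.* Take a 3-SAT formula with $m$ variables and $n$ clauses. Create one user per clause and states $s_1,\dots,s_{m+1}$, where $s_1$ is the start and $s_{m+1}$ is terminal. In state $s_j$, the actions *true* and *false* both lead to $s_{j+1}$. An action pays user $i$ a reward of 1 if giving variable $j$ that value satisfies clause $i$, and 0 otherwise.

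Episodes are truth assignments, and user $i$ has positive return exactly when clause $i$ is satisfied. So an episode has positive NSW exactly when it satisfies the formula, and $\mathrm{OPT}>0$ exactly when the formula is satisfiable. In that case every $\rho$-approximate policy has positive welfare, and running it once produces a satisfying assignment. Checking that assignment decides 3-SAT. ∎

This contains what [6] proves as APX-hardness, namely NP-hardness of approximation within some constant. The same construction covers two other readings of that statement. For these, let $\gamma$ be rational and multiply the rewards at $s_j$ by $\gamma^{m-j}$. Every satisfying episode then has welfare in $[\gamma^{m-1},3\gamma^{m-1}]$.

**Randomized outputs.** If the formula is satisfiable, one run of a randomized $\rho$-approximate policy satisfies it with probability at least $1/(3\rho)$. Computing such policies efficiently, for polynomially bounded $\rho$, would give $\mathrm{NP}=\mathrm{RP}$.

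**Approximation-preserving reductions.** Take an instance of any problem in APX, with positive integer objective values, and an accuracy $\delta>0$. Polynomially many powers of $1+\delta$ span the possible values. Number these thresholds from least to most demanding. Cook–Levin gives formulas $\varphi_k$ whose satisfying assignments encode solutions meeting threshold $k$. Pad them with unused variables and repeated clauses to a common $m$ and $n$.

Let a new starting state choose, with zero reward, among the chains for the $\varphi_k$, and multiply the rewards of chain $k$ by $7^k$. Since $3\cdot7^{k-1}<7^k/2$, a 2-approximate policy satisfies the last satisfiable $\varphi_k$. This yields a $(1+\delta)$-approximate solution, so the problem is also APX-hard under PTAS reductions.

### 5.1 Welfare Q-Learning

The algorithm of [6] keeps a table of vectors $\mathbf Q(s,a)$. The table is initialized arbitrarily, except that it is zero at terminal states. With probability $\epsilon>0$ the algorithm takes a uniformly random action. Otherwise it follows a greedy rule involving the reward accumulated so far, whose details will not matter. After a transition from $(s,a)$ to $s'$, it sets
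$$\mathbf Q(s,a)\leftarrow(1-\alpha)\mathbf Q(s,a)+\alpha\bigl[\mathbf R(s,a)+\gamma\mathbf Q(s',a^*)\bigr],\qquad a^*\in\arg\max_b W(\gamma\mathbf Q(s',b)). \tag{2}$$

Let the $k$-th update of each entry use rate $\alpha_k\in(0,1]$, where $\sum_k\alpha_k=\infty$. This covers both the constant rate in the pseudocode of [6] and the Robbins–Monro condition in its proof, which adds $\sum_k\alpha_k^2<\infty$. We need one standard fact about such averages.

**Lemma 2.** *If $z_k=(1-\alpha_k)z_{k-1}+\alpha_kw_k$ for real sequences $z_k,w_k$, then $\limsup z_k\le\limsup w_k$ and $\liminf z_k\ge\liminf w_k$.*

*Proof.* If $w_k\le c$ for all $k>K$, then $z_k-c\le(z_K-c)\prod_{i=K+1}^k(1-\alpha_i)$, and the product tends to 0. Negating both sequences gives the other inequality. ∎

#### 5.1.1 Non-convergence

Choose $m\ge8$ so that $\eta:=\gamma^{m+1}\le1/4$. Consider the deterministic two-user MOMDP $M$ with states $s_0,\dots,s_m$ and a terminal state. The starting state $s_0$ has two actions.

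- *Stop* pays $\mathbf v(-1)=(1,3)$ and ends the episode.
- *Go* pays $\mathbf g=(3-2\eta,\,1-2\eta)$ and leads to $s_1$.

The remaining moves $s_1\to s_2\to\dots\to s_m\to s_0$ are forced and pay nothing. We write $\mathbf Q(s_j)$ for the single entry at $s_j$ when $j\ge1$. The rewards are chosen so that
$$\mathbf g+\eta\,\mathbf v(t)=\mathbf v(1+\eta t). \tag{3}$$

The proof in [6] relies on the claim [6, Lemma 5.8] that the operator $(\mathcal T\mathbf Q)(s,a)=\mathbf R(s,a)+\gamma\,\mathbb E_{s'}\mathbf Q(s',a^*)$ is a contraction. On $M$, with $W$ fair, this operator has no fixed point. Indeed, a fixed point would have $\mathbf Q(s_0,\text{stop})=\mathbf v(-1)$, and there are two cases.

- If it selects *stop*, then $\mathbf Q(s_0,\text{go})=\mathbf v(1-\eta)$. By (1), *go* is strictly better.
- If it selects *go*, then $\mathbf Q(s_0,\text{go})=\mathbf g/(1-\eta)=\mathbf v(1/(1-\eta))$. By (1), *stop* is strictly better.

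The contraction claim fails because a tiny change in the table can switch $a^*$ between actions whose vectors are far apart.

This does not yet refute convergence of the algorithm. With shrinking rates, a switching process might settle at a tie between two actions (compare the sliding behavior studied in [8]). The long loop in $M$ prevents this by making the values overshoot.

**Theorem 3.** *For every $\gamma\in(0,1)$, there is a nonnegative initial table on $M$ from which the Q values of Welfare Q-Learning almost surely fail to converge. This holds for every fair $W$, every $\epsilon>0$, every tie-breaking rule, and all rates $\alpha_k\in(0,1]$ with $\sum_k\alpha_k=\infty$.*

*Proof.* At each visit to $s_0$, each action has probability at least $\epsilon/2$. So almost surely every episode ends and the loop is traversed infinitely often. Call each traversal a *round*. Consider tables of the form
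$$\mathbf Q(s_0,\text{stop})=\mathbf v(-1),\qquad \mathbf Q(s_0,\text{go})=\mathbf v(1+\eta x_0),\qquad \mathbf Q(s_j)=\gamma^{m+1-j}\mathbf v(x_j)\quad(1\le j\le m),$$
and start from $x_0=\dots=x_m=1$.

The entry for *stop* never changes. By (2) and (3), round $k$ preserves this form and performs
$$x_j\leftarrow(1-\alpha_k)x_j+\alpha_kx_{j+1}\qquad\text{for }j=0,1,\dots,m\text{ in this order}. \tag{4}$$
Here $x_{m+1}$ stands for an input $h_k$, which is $-1$ if $a^*$ at $s_0$ is *stop* and $1+\eta x_0$ if it is *go*. By (1), the first case requires $x_0\ge0$ and the second requires $x_0\le0$. By induction, all the variables stay in $[-1,1]$ and
$$\tfrac34\le|h_k|\le1,\qquad h_kx_0\le0, \tag{5}$$
where $x_0$ is the value computed in round $k$. The next lemma shows that $x_m$, and hence $\mathbf Q(s_m)$, has no limit.

**Lemma 4 (The values overshoot).** *Let $m\ge8$. Starting from all ones, any process obeying (4) and (5) has $x_m\ge1/2$ infinitely often and $x_m\le-1/2$ infinitely often.*

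*Proof.* A *phase* is a maximal run of rounds in which $h_k$ has the same sign. Call $x$ *high* if
$$x_1\ge0,\qquad x_2,\dots,x_{m-1}>0,\qquad x_m\ge\tfrac12,$$
and *low* if $-x$ is high. The first phase has negative inputs and starts high. Rules (4) and (5) are invariant under negation. It therefore suffices to show that a phase with negative inputs that starts high is finite and ends low.

*The phase is finite.* Otherwise Lemma 2, applied to $x_m,\dots,x_0$ in turn, gives $\limsup x_0\le-3/4$. This contradicts (5).

*It ends with the right signs.* We claim that after each round of the phase,
$$x_j\le0\ \Longrightarrow\ x_{j+1}<0\qquad(1\le j<m). \tag{6}$$
After the first round this is vacuous, since $x_1,\dots,x_{m-1}>0$. Suppose that a later round leaves $x_j\le0$. Before that round, $x_j\le0$ or $x_{j+1}\le0$, so $x_{j+1}\le0$ by (6). Then also $x_{j+2}<0$, either by (6) or because it is the input. Hence the new $x_{j+1}$ is negative, which proves the claim.

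By (5), $x_0\ge0$ at the end of the phase and $x_0\le0$ one round later. So $x_1\le0$ at the end of the phase, and (6) gives $x_2,\dots,x_m<0$.

*It ends with $x_m\le-1/2$.* Let $S$ be the sum of the rates in the phase, and let $z_1,\dots,z_m$ be the values at its start. We first show that $S>2$. For the rounds $k$ of the phase, take independent Bernoulli variables $B_k$ with means $\alpha_k$, and put $N=\sum_k B_k$.

Unroll (4) backward from the final $x_1$. In round $k$, the index rises by one with weight $\alpha_k$ and stays put with weight $1-\alpha_k$. After $m$ rises it reaches an input, which is at least $-1$. Therefore
$$0\ \ge\ x_1\ \ge\ \sum_{j=0}^{m-1}z_{j+1}\Pr[N=j]-\Pr[N\ge m]. \tag{7}$$
Taking expectations in $m\,\mathbf 1[N\ge m]\le\sum_kB_k\,\mathbf 1[N-B_k\ge m-1]$ gives
$$m\Pr[N\ge m]\le S\Pr[N\ge m-1].$$

Suppose $S\le2$. Since $m\ge8$, it follows that $\Pr[N\ge m]\le\frac13\Pr[N=m-1]$. As $z$ is high, (7) then forces $\Pr[N=j]=0$ for $1\le j\le m-1$, and so $\Pr[N\ge m]=0$ too. This is impossible, because $\mathbb E N=S>0$.

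Thus $S>2$, and the product $p=\prod_k(1-\alpha_k)$ over the phase satisfies $p\le e^{-2}<1/7$. At the end of the phase,
$$x_m\le p-\tfrac34(1-p)<-\tfrac12 .$$
This proves Lemma 4 and with it Theorem 3. ∎

For a constant rate and a continuous fair $W$, convergence on $M$ fails from *every* nonnegative initial table. If the table converged, each bracketed target in (2) would converge to the limit of its entry. Some action is selected as $a^*$ at $s_0$ infinitely often, and by continuity it would be a maximizer in the limit. The two cases before Theorem 3 exclude this.

#### 5.1.2 Convergence

Since Theorem 3 applies to every fair welfare function, a guarantee for arbitrary initial tables must restrict the environment. Call a MOMDP *acyclic* if no trajectory visits a nonterminal state twice. In that case, define a table by backward induction:
$$\mathbf Q^*(s,a)=\mathbf R(s,a)+\gamma\,\mathbb E_{s'}\mathbf V^*(s').$$
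Here $\mathbf V^*$ is zero at terminal states. Elsewhere, $\mathbf V^*(s)=\mathbf Q^*(s,a)$ for an action $a$ maximizing $W(\gamma\mathbf Q^*(s,a))$. Say that there are *no welfare ties* if, at each state, all maximizing actions have the same vector.

**Proposition 5.** *Suppose that the MOMDP is acyclic, every state is reachable, and there are no welfare ties. Let $W$ be continuous, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then $\mathbf Q\to\mathbf Q^*$ almost surely from every nonnegative initial table.*

*Proof.* Whatever the past, each episode tries a given nonterminal pair $(s,a)$ with probability bounded away from zero. So almost surely every such entry is updated infinitely often.

We use backward induction, starting from the terminal states. Suppose that the entries at all successors of $(s,a)$ converge to their values in $\mathbf Q^*$. By continuity and the absence of ties, $\mathbf Q(s',a^*)\to\mathbf V^*(s')$ at each successor $s'$. The error $\Delta_k=\mathbf Q(s,a)-\mathbf Q^*(s,a)$ after the $k$-th update thus satisfies
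$$\Delta_k=(1-\alpha_k)\Delta_{k-1}+\alpha_k(\xi_k+e_k),\qquad e_k\to0.$$
Here $\xi_k=\gamma(\mathbf V^*(s'_k)-\mathbb E_{s'}\mathbf V^*(s'))$, where $s'_k$ is the $k$-th sampled successor.

The $\xi_k$ are independent, uniformly bounded and centered. The partial sums of $\sum_k\alpha_k\xi_k$ form an $L^2$-bounded martingale, so they converge almost surely. Hence the tails $t_k=\sum_{i>k}\alpha_i\xi_i$ tend to zero. With $u_k=\Delta_k+t_k$, we have
$$u_k=(1-\alpha_k)u_{k-1}+\alpha_k(t_{k-1}+e_k).$$
Lemma 2, applied to each coordinate, gives $u_k\to0$. Therefore $\Delta_k\to0$. ∎

## 6 Future Work

Theorem 1 uses many users and returns that can vanish. It would be useful to know the best approximation factor when all rewards lie in a fixed positive interval. Theorem 3 makes no claim about the empirical performance reported in [6]. It remains to determine which environments with cycles, including those used in its experiments, admit a convergence guarantee.
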